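\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\Wh}{\widehat{\mathcal W}}
\newcommand{\Sc}{\mathcal C}
\newcommand{\Sn}{\mathcal N}
\newcommand{\Sz}{\mathcal Z}
\newcommand{\ii}{\mathrm i}

\title{Min-Max Grassmannian Optimization\\ Beyond the Chordal Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case subspace problem of robust subspace tracking over the ball of any distance that is monotone in the principal angles, with no convexity assumption. We prove that a worst-case subspace is obtained by rotating the center of the ball within its principal planes with the estimate, which leaves one scalar unknown per plane. We characterize exactly the increasing additive losses for which this reduction always holds; the squared chordal loss is one of them. For this loss, the exact scalar dual known for chordal balls extends to every ball that is convex in the squared sines of the angles, including the geodesic, gap, Procrustes and Fubini--Study balls. For chordal balls we obtain the dual in closed form, a sharp multiplier bound, and a necessary and sufficient condition for uniqueness. The main tool is a matching inequality for the principal angles among three subspaces of arbitrary dimensions.
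\end{abstract}

\section{INTRODUCTION}

Subspace trackers maintain a low-dimensional linear model of a data stream. GROUSE~\cite{grouse} and GREAT~\cite{great} fit this model to recent samples by gradient steps on the Grassmannian. GeRoST, due to Bharadwaj et al.~\cite{gerost}, guards against the worst subspace in a ball around a nominal one. Their main theorem~\cite[Thm.~4.2]{gerost} treats the squared chordal loss of a $k$-dimensional estimate over a chordal ball of radius $\rho$. It gives an exact scalar dual, the multiplier bound $k/\rho^2$, and a sufficient condition for uniqueness. Chordal balls are also used in predictive control~\cite{rls,gupta}, and the tractability of other metrics is raised in~\cite{rls} for a least-squares loss. The chordal case is special because its constraint is a single linear inequality in the projector. Luan and Tam~\cite[Cor.~4.3]{luan} recently showed that one such constraint causes no relaxation gap on a large class of orbits, but the constraints given by other distances are nonlinear.

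This paper works with principal angles in place of projectors. The closest earlier tool is the Lidskii-type inequality of Neretin~\cite{neretin} and Qiu, Zhang and Li~\cite{qiu}; see also~\cite{knyazev}. For three subspaces of equal dimension, it places the difference of two angle vectors in the convex hull of the signed permutations of the third. This yields our reduction when the dimensions agree and the allowed angle vectors form a convex set. It cannot, however, distinguish a set of angles from its convex hull. Nonconvex sets arise from large chordal balls, from nuclear-norm balls of projectors, and from limits on the number of corrupted directions.

Our contributions are the following. We reduce the inner problem over every monotone ball to at most $k$ scalar variables, and determine all increasing additive losses for which this reduction is valid (Theorem~\ref{thm:main}). We prove exactness of the scalar dual for a class containing all nine distances discussed in~\cite{ye} (Theorem~\ref{thm:dual}). Finally, we sharpen the conclusions of~\cite[Thm.~4.2]{gerost} in its own setting (Theorem~\ref{thm:chordal}).

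Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the problem. The results are in Section~\ref{sec:results} and worked examples in Section~\ref{sec:examples}. Proofs are collected in the Appendix.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Notation}

Singular values $\sigma_i(A)$, and eigenvalues $\mu_i(A)$ of a symmetric matrix, are listed in decreasing order. Inequalities between vectors are coordinatewise, and $\mathfrak S_m$ is the set of permutations of $\{1,\dots,m\}$. For a subspace $\Y$, we write $P_\Y$ for the orthogonal projector, $P_\Y^\perp=I-P_\Y$, and $J_\Y=2P_\Y-I$ for the reflection.

We use four facts about symmetric matrices~\cite[Chs.~II--III]{bhatia}. First, $\mu_{i+j}(A+B)\le\mu_i(A)+\mu_{j+1}(B)$ (Weyl). Second, $\mu_i(A')\le\mu_i(A)$ for a principal submatrix $A'$ (Cauchy). Third, the diagonal of $A$ is a convex combination of permutations of its eigenvalue vector (Schur). Fourth, the $d$-dimensional subspaces maximizing $\tr(AP_\W)$ are exactly the leading eigenspaces of $A$ (Ky Fan).

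\subsection{Grassmannian Geometry}

Let $\Gr(k,n)$ denote the manifold of $k$-dimensional subspaces of $\R^n$. We take $1\le k\le d\le n-1$ and put
\[
 p=\min\{k,n-d\},\qquad r=\min\{d,n-d\}.
\]
At most $p$ principal angles between $\Y\in\Gr(k,n)$ and $\W\in\Gr(d,n)$ are nonzero. The $p$ largest form the vector $\theta(\Y,\W)\in[0,\pi/2]^p$, with $\sin\theta_i=\sigma_i(P_\W^\perp P_\Y)$. For two elements of $\Gr(d,n)$ this vector has length $r$, and their chordal distance $d_c$ satisfies $d_c^2=\sum_i\sin^2\theta_i$.

Fix $\Wh\in\Gr(d,n)$ and let $\alpha=\theta(\Y,\Wh)$. By the canonical form of two subspaces~\cite{halmos}, there are an orthonormal basis $u_1,\dots,u_d$ of $\Wh$ and orthonormal vectors $v_1,\dots,v_p\in\Wh^\perp$ such that $\Y$ is spanned by $u_{p+1},\dots,u_k$ and
\[
 y_i=\cos\alpha_i\,u_i+\sin\alpha_i\,v_i,\qquad i\le p.
\]
We call $\Span\{u_i,v_i\}$ the $i$th \emph{principal plane}. The map $J_\Y J_{\Wh}$ rotates it through $2\alpha_i$. For $0\le\beta_i\le\pi/2-\alpha_i$, let $\W(\beta)$ be spanned by $u_{p+1},\dots,u_d$ and
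\begin{equation}\label{eq:planar}
 \cos\beta_i\,u_i-\sin\beta_i\,v_i,\qquad i\le p.
\end{equation}
Up to order, $\theta(\W(\beta),\Wh)=(\beta,0)$ and $\theta(\Y,\W(\beta))=\alpha+\beta$.

\section{PROBLEM STATEMENT}\label{sec:problem}

We consider one time step of a tracker and omit the time index. The nominal subspace $\Wh\in\Gr(d,n)$ comes from the data window, and $\Y\in\Gr(k,n)$ is an estimate.

A set $\Theta\subseteq[0,\pi/2]^r$ is \emph{monotone} if it is nonempty, closed and permutation invariant, and if $0\le\beta'\le\beta\in\Theta$ implies $\beta'\in\Theta$. We put $\Theta_p=\{\beta\in\R^p:(\beta,0)\in\Theta\}$ and define the \emph{monotone ball}
\[
 \mathbb B_\Theta=\{\W\in\Gr(d,n):\theta(\W,\Wh)\in\Theta\}.
\]
A \emph{profile} is a continuous, strictly increasing function $\varphi$ on $[0,\pi/2]$ with $\varphi(0)=0$. We write $\bar\varphi(\theta)=\varphi(\min\{\theta,\pi/2\})$ for $\theta\ge0$. The problem is
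\begin{equation}\label{eq:problem}
 \min_{\Y\in\Gr(k,n)}F(\Y),\qquad F(\Y):=\max_{\W\in\mathbb B_\Theta}f(\Y,\W),
\end{equation}
with the loss
\[
 f(\Y,\W):=d-k+\sum_{i=1}^p\varphi\bigl(\theta_i(\Y,\W)\bigr).
\]

\begin{remark}[The chordal case]
For $\varphi=\sin^2$, the loss equals $\|P_\Y^\perp P_\W\|_F^2=d-\tr(P_\Y P_\W)$. Together with $\Theta=\{\beta:\sum_j\sin^2\beta_j\le\rho^2\}$, this gives the problem of~\cite{gerost}.
\end{remark}

\section{WORST-CASE SUBSPACES}\label{sec:results}

The subspaces $\W(\beta)$ form a $p$-parameter family in a manifold of dimension $d(n-d)$. Whether this family always contains a maximizer is decided by how the loss changes when two angles are spread apart.

\begin{definition}[Admissible profile]
Let $\chi_c(s)=\varphi(c+s)+\varphi(c-s)$. A profile is \emph{admissible} if
\begin{itemize}
\item[(A1)] $\chi_c$ is quasiconvex on $[0,c]$ for $0<c<\pi/4$;
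\item[(A2)] $\chi_c$ is nonincreasing on $[0,\pi/2-c]$ for $\pi/4\le c<\pi/2$.
\end{itemize}
Quasiconvexity means that $\chi_c(s)\le\max\{\chi_c(s_1),\chi_c(s_2)\}$ whenever $s_1\le s\le s_2$.
\end{definition}

\begin{lemma}[Standard profiles]\label{lem:profiles}
Every concave profile is admissible. For $q>0$, the profile $\sin^q$ is admissible if and only if $q\le2$.
\end{lemma}

Admissibility first enters through products of unitary matrices. Let $\tilde\varphi$ be the even, $\pi$-periodic extension of $\varphi$.

\begin{lemma}[Unitary products]\label{lem:unitary}
Let $\varphi$ be admissible. If the $m\times m$ unitary matrices $A$, $B$ and $AB$ have eigenvalues $e^{2\ii a_j}$, $e^{2\ii b_j}$ and $e^{2\ii\gamma_j}$, respectively, then
\[
 \sum_{j=1}^m\tilde\varphi(\gamma_j)\le\max_{\eta\in\mathfrak S_m}\sum_{j=1}^m\tilde\varphi(a_j+b_{\eta(j)}).
\]
\end{lemma}

For $\varphi=\sin^2$, this is the upper Hoffman--Wielandt bound~\cite{hw} for $\|A-B^*\|_F$. The additive counterpart for Hermitian matrices, which motivates a condition on pairs of eigenvalues, was studied by Drury~\cite{drury}. Our proof uses the classical idea that irreducible pairs have freely movable spectra~\cite{horn}.

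The next lemma is the central estimate. Put $\psi=\varphi(\pi/2)-\bar\varphi$, which vanishes on $[\pi/2,\infty)$. Let $S(\Y,\W)$ be the sum of $\psi$ over all $\min\{\dim\Y,\dim\W\}$ principal angles between $\Y$ and $\W$.

\begin{lemma}[Matching inequality]\label{lem:matching}
Let $\varphi$ be admissible, and let $\Y,\Sc,\W$ be subspaces of arbitrary dimensions in a Euclidean space, with $m=\dim\Sc$. Write the eigenvalues of the compressions of $P_\Y$ and $P_\W$ to $\Sc$ as $\cos^2a_i$ and $\cos^2b_i$, where $a,b\in[0,\pi/2]^m$. Then
\begin{equation}\label{eq:matching}
 S(\Y,\W)\ge\min_{\eta\in\mathfrak S_m}\sum_{i=1}^m\psi(a_i+b_{\eta(i)}).
\end{equation}
\end{lemma}

The proof shows that in an irreducible extremal triple, either $P_\Y$ and $P_\W$ commute, or all three subspaces are Lagrangian for one complex structure. In the second case, products of their reflections are unitary, as in~\cite{falbel}, and Lemma~\ref{lem:unitary} applies. We can now state the main result.

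\begin{theorem}[Inner maximization over monotone balls]\label{thm:main}
Let $\varphi$ be admissible. For all $n,k,d$, all $\Y$ and $\Wh$, and every monotone $\Theta$,
\begin{equation}\label{eq:main}
 F(\Y)=d-k+\max_{\substack{\beta\in\Theta_p\\ \alpha_i+\beta_i\le\pi/2}}\ \sum_{i=1}^p\varphi(\alpha_i+\beta_i),
\end{equation}
and $\W(\beta^*)$ is an inner maximizer for every optimal $\beta^*$.

Conversely, if a profile is not admissible, then \eqref{eq:main} fails for some $\Y$ and some monotone $\Theta$ with $n=4$ and $k=d=2$.
\end{theorem}

By Lemma~\ref{lem:profiles}, the exponent $q=2$ used in~\cite{gerost} is the largest for which the loss $\sum_i\sin^q\theta_i$ admits this reduction on all monotone balls.

\begin{remark}[Dropping monotonicity]
If $n\ge2d+k$ and $\varphi$ is admissible, then
\[
 F(\Y)=d-k+\max_{\beta\in\Theta}\sum_{i=1}^k\bar\varphi(\alpha_i+\beta_i)
\]
for every nonempty closed permutation-invariant $\Theta$. This covers every nonempty compact uncertainty set preserved by the orthogonal maps that preserve $\Wh$. The upper bound is \eqref{eq:matching} with $\Sc=\Wh$. For attainment, choose orthonormal $e_1,\dots,e_d$ orthogonal to all $u_i,v_i$, and take the span of the $d$ vectors
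\[
 \cos\beta_i\,u_i+\sin\beta_i\Bigl(\sqrt{1-c_i^2}\,e_i-c_iv_i\Bigr).
\]
Here $c_i=0$ for $i>k$. For $i\le k$, we take $c_i=1$ if $\alpha_i+\beta_i\le\pi/2$, and $c_i=\cot\alpha_i\cot\beta_i$ otherwise.
\end{remark}

Theorem~\ref{thm:main} also settles the outer minimization in~\eqref{eq:problem}.

\begin{corollary}[Min--max estimates]\label{cor:outer}
Let $\varphi$ be admissible and $\Theta$ monotone. If $(\pi/2,\dots,\pi/2)\in\Theta_p$, then $F$ is constant. Otherwise its minimizers are exactly the $k$-dimensional subspaces of $\Wh$.
\end{corollary}

\subsection{Scalar dual}

For the rest of this section, let $\varphi=\sin^2$. Let $H:[0,1]^r\to[0,\infty]$ be continuous, permutation invariant and nondecreasing, with $H(0)=0$. Write $H(\W)=H(\sin^2\theta(\W,\Wh))$, and $H(x)=H(x,0)$ for $x\in[0,1]^p$. For $\tau>0$, the set $\{\W:H(\W)\le\tau\}$ is a monotone ball. The associated Lagrange dual function is
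\begin{equation}\label{eq:dual}
 g(\Y,\lambda):=\lambda\tau+\sup_{H(\W)<\infty}\{f(\Y,\W)-\lambda H(\W)\}.
\end{equation}
In the variables $x_i=\sin^2\beta_i$, the $i$th term of \eqref{eq:main} is
\[
 \ell_i(x_i)=\sin^2\alpha_i+x_i\cos2\alpha_i+\sin2\alpha_i\sqrt{x_i(1-x_i)}.
\]
This function is concave and strictly increasing on $[0,\cos^2\alpha_i]$. Define $X=\prod_{i\le p}[0,\cos^2\alpha_i]$ and
\[
 L(x)=d-k+\sum_{i=1}^p\ell_i(x_i),\qquad \kappa=\sum_{i=1}^p\cos^2\alpha_i.
\]

\begin{theorem}[Exact scalar dual]\label{thm:dual}
Let $H$ be convex. Then
\begin{align}
 F(\Y)&=\max_{x\in X,\ H(x)\le\tau}L(x)=\min_{\lambda\ge0}g(\Y,\lambda),\label{eq:strong}\\
 g(\Y,\lambda)&=\lambda\tau+\sup_{x\in X,\ H(x)<\infty}\{L(x)-\lambda H(x)\},\label{eq:reduceddual}
\end{align}
and all optimal multipliers are at most $\kappa/\tau$. If, in addition, $H$ is strictly increasing in each coordinate where finite, $\alpha_p>0$, and $F(\Y)<d-k+p$, then the inner maximizer is unique.
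\end{theorem}

The nine distances of~\cite{ye} are increasing functions of the five choices of $H$ in Table~\ref{tab:H}. All five are convex; in the geodesic case, this holds because the power series of $\arcsin^2\sqrt x$ has nonnegative coefficients. The first four are also strictly increasing where finite.

\begin{table}[t]
\caption{Distances covered by Theorem~\ref{thm:dual}.}
\label{tab:H}
\centering
\begin{tabular}{l|l}
\hline
Distance & $H(x)$\\
\hline
Chordal & $\sum_j x_j$\\
Geodesic & $\sum_j\arcsin^2\sqrt{x_j}$\\
Procrustes & $\sum_j(1-\sqrt{1-x_j})$\\
Fubini--Study, Binet--Cauchy, Martin & $-\sum_j\log(1-x_j)$\\
Gap (projection), Asimov, spectral & $\max_j x_j$\\
\hline
\end{tabular}
\end{table}

\begin{remark}[Necessity of convexity]
Let $H(x)=\sum_jh(x_j)$ with $h$ finite and strictly increasing. The dual is exact for all dimensions, estimates and levels $\tau$ only if $h$ is convex. Indeed, $k=d=1$ and $\Y=\Wh$ give $F=h^{-1}(\tau)$ for $0<\tau\le h(1)$, whereas $\inf_\lambda g$ is concave in $\tau$.
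\end{remark}

\subsection{The chordal ball}

For $H(x)=\sum_jx_j$ and $\tau=\rho^2$, \eqref{eq:dual} is the dual function of~\cite{gerost}. Let $z$ be the number of zero entries of $\alpha$, and put
\begin{align*}
 \Delta_i(\lambda)&=\sqrt{(\lambda-1)^2+4\lambda\sin^2\alpha_i},\\
 \omega&=\tfrac12\sum_{i:\,\alpha_i>0}(1-\sin\alpha_i).
\end{align*}

\begin{theorem}[Closed form and uniqueness]\label{thm:chordal}
For the chordal ball of radius $\rho>0$,
\begin{equation}\label{eq:closed}
 g(\Y,\lambda)=d-k+\lambda\rho^2+\frac12\sum_{i=1}^p\bigl(1-\lambda+\Delta_i(\lambda)\bigr).
\end{equation}
If $\rho^2\ge p/2$, all optimal multipliers are at most $1$. If $\rho^2<p/2$, they are at most
\begin{equation}\label{eq:Lambda}
 \Lambda=\frac{p}{2\rho\sqrt{p-\rho^2}},
\end{equation}
and $\Lambda$ is attained for some $\Y$. The inner maximizer is unique if and only if one of the following holds:
\begin{itemize}
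\item[(i)] $n\ne k+d$, $z=0$ and $\rho^2\le\kappa$;
\item[(ii)] $n\ne k+d$, $z>0$ and $\rho^2\le\omega$;
\item[(iii)] $n=k+d$ and $\rho^2\notin(\omega,\omega+z)$.
\end{itemize}
\end{theorem}

For small $\rho$, we have $\Lambda\sim\sqrt p/(2\rho)$. This compares with the bound $k/\rho^2$ and the search endpoint $2+\sqrt k/\rho$ in~\cite{gerost}. The uniqueness test requires only the angles $\alpha$, and no optimal multiplier.

\begin{remark}[Computational cost]
Given orthonormal bases, the angles and principal planes cost $O(ndk)$ through one SVD of a $d\times k$ matrix. Each evaluation of \eqref{eq:closed} then costs $O(p)$, replacing an eigendecomposition of order up to $d+k$. For any additive $H$, \eqref{eq:reduceddual} splits into $p$ scalar problems.
\end{remark}

\section{EXAMPLES}\label{sec:examples}

We illustrate the results with $\varphi=\sin^2$, first on two metric balls and then on a nonconvex set of angles.

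\subsection{Case 1: Gap and geodesic balls}

For the ball $\|P_\W-P_{\Wh}\|_2\le\sin\delta$, with $0\le\delta\le\pi/2$, formula \eqref{eq:main} gives
\[
 F(\Y)=d-k+\sum_{i=1}^p\sin^2\min\{\alpha_i+\delta,\pi/2\}.
\]
For a geodesic ball, let $\lambda>0$ and $0<\alpha_i<\pi/2$. The $i$th term of \eqref{eq:reduceddual} is maximized at the unique root $\beta_i\in(0,\pi/2-\alpha_i)$ of $\sin2(\alpha_i+\beta_i)=2\lambda\beta_i$.

\subsection{Case 2: Few corrupted directions}

Let $\Theta$ consist of the vectors with at most $m\le p$ nonzero entries, each at most $\delta$. By \eqref{eq:main}, the excess $F(\Y)-f(\Y,\Wh)$ is the sum of the $m$ largest of the numbers
\[
 \sin^2\min\{\alpha_i+\delta,\pi/2\}-\sin^2\alpha_i.
\]
Take $m=1$, $0<\delta\le\pi/4$ and all $\alpha_i=\pi/4$, and set $\rho=\sin\delta$. The excess is $\rho\sqrt{1-\rho^2}$. The smallest enclosing chordal ball around $\Wh$ has radius $\rho$, and by \eqref{eq:strong} its excess is $\rho\sqrt{p-\rho^2}$. The chordal model thus overstates the excess by a factor of at least $\sqrt p$.

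\section{CONCLUSION}

Rotations in principal planes solve the worst-case subspace problem on every monotone ball exactly when the loss profile is admissible. For the squared chordal loss, this gives a convex program in at most $k$ variables and an exact scalar dual for all distances in Table~\ref{tab:H}. For other monotone balls the reduced problem is exact but may be nonconvex. Convergence of the resulting trackers on time-varying data remains to be studied.

\section*{APPENDIX}

\emph{Proof of Lemma~\ref{lem:profiles}.}
If $\varphi$ is concave, then $\chi_c$ is even and concave, hence nonincreasing for $s\ge0$. This covers $\sin^q$ for $q\le1$. For $q>2$, we have $\chi_{\pi/4}(0)=2^{1-q/2}<1=\chi_{\pi/4}(\pi/4)$, which violates (A2).

Let $1<q\le2$, and put $x=c-s$ and $y=c+s$, both in $(0,\pi/2)$. The derivative $\chi_c'(s)$ has the sign of $G(s)=\log\varphi'(y)-\log\varphi'(x)$. We have $G(0)=0$ and
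\begin{gather*}
 G'(s)=(\tan x+\tan y)\bigl((q-1)\cot x\cot y-1\bigr),\\
 \cot x\cot y=\frac{\cos2s+\cos2c}{\cos2s-\cos2c}.
\end{gather*}
For $c\ge\pi/4$ the last ratio is at most $1$, so $G\le0$ and (A2) holds. For $c<\pi/4$ it increases with $s$. Then $G'$, and hence $G$, changes sign at most once, from negative to positive. This gives (A1).
\hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{lem:unitary}.}
We use induction on $m$, the case $m=1$ being trivial. Write $\Phi(\gamma)=\sum_j\tilde\varphi(\gamma_j)$, and let $M$ be its maximum as $A$ and $B$ range over their unitary conjugacy classes. Suppose a maximizing pair is reducible, meaning that it has a common invariant subspace other than $0$ and $\mathbb C^m$. Applying the induction hypothesis on this subspace and on its orthogonal complement then bounds $M$ as claimed.

We therefore assume that $m\ge2$ and that all maximizing pairs are irreducible, and derive a contradiction. Let $\Gamma\subseteq\R^m$ be the set of all $\gamma$ for which $(e^{2\ii\gamma_j})_j$ is the spectrum of the product of a maximizing pair. This set is closed, by compactness of the conjugacy classes.

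For an irreducible pair, consider the map $(U,V)\mapsto UAU^*VBV^*$ from $\mathrm U(m)^2$ to the manifold of unitary matrices with determinant $\det(AB)$. Its derivative at $(I,I)$, multiplied by $A^*$ on the left and $B^*$ on the right, is
\[
 (Z_1,Z_2)\mapsto A^*Z_1A-Z_1+Z_2-BZ_2B^*,
\]
with $Z_1,Z_2$ skew-Hermitian. A skew-Hermitian matrix orthogonal to the image commutes with $A$ and $B$, so it is scalar. The derivative thus has rank $m^2-1$, and the map is a submersion at $(I,I)$. Consequently, if $\gamma\in\Gamma$, every nearby $\gamma'$ with the same coordinate sum arises from a pair in the two classes. It belongs to $\Gamma$ as soon as $\Phi(\gamma')\ge M$. Since $\Gamma$ is closed and segments are connected, we obtain the following property.
\begin{itemize}
\item[$(*)$] If a segment starts in $\Gamma$, has constant coordinate sum and satisfies $\Phi\ge M$, then it lies in $\Gamma$. In particular, $\Phi=M$ on it.
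\end{itemize}
It follows that no $\gamma\in\Gamma$ satisfies
\begin{equation}\label{eq:signs}
 \gamma_i\in[0,\pi/2),\quad\gamma_j\in(-\pi/2,0]\quad\text{with }i\ne j,
\end{equation}
because moving to $(\gamma_i+s,\gamma_j-s)$ increases $\Phi$ strictly for small $s>0$. Reducing coordinates modulo $\pi$, we see that $\Gamma$ meets $[0,\pi/2]^m$ or $[-\pi/2,0]^m$. Entrywise conjugation of $A$ and $B$ negates all angles, so we may assume the former.

Choose $\gamma\in\Gamma\cap[0,\pi/2]^m$ minimizing $\sum_j\gamma_j^2$. Its coordinates are not all equal, since otherwise $AB$ would be scalar and the pair would commute and be reducible. After reordering, write $(\gamma_1,\gamma_2)=(c+s_0,c-s_0)$ with $s_0>0$.

If $\chi_c\ge\chi_c(s_0)$ on $[0,s_0]$, then $(*)$ gives $(c,c,\gamma_3,\dots,\gamma_m)\in\Gamma$, contradicting minimality. Hence $\chi_c(s_1)<\chi_c(s_0)$ for some $s_1\in[0,s_0)$. By (A2), $c<\pi/4$. By (A1), $\chi_c\ge\chi_c(s_0)$ on $[s_0,c]$. Now $(*)$ gives $(2c,0,\gamma_3,\dots,\gamma_m)\in\Gamma$. This point satisfies \eqref{eq:signs}, a contradiction.
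\hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{lem:matching}.}
We use induction on the dimension of the ambient space $E$. Since $\psi(\pi/2)=0$,
\[
 S(\Y,\W)=\sum_{j=1}^{\dim E}\psi\bigl(\arccos\sigma_j(P_\Y P_\W)\bigr).
\]
Thus $S$ is continuous, and it is additive over orthogonal decompositions of $E$ invariant under both projectors.

Let $K_\Sc$ be the group of orthogonal maps preserving $\Sc$. Its Lie algebra $\mathfrak k_\Sc$ consists of the skew maps commuting with $J_\Sc$. The orthogonal complement of $\mathfrak k_\Sc$ in the space $\mathfrak{so}(E)$ of skew maps consists of those anticommuting with $J_\Sc$. We use the same notation for $\Y$ and $\W$. The vector $b$ is constant on the compact orbit $K_\Sc\W$, so we may assume that $\W$ minimizes $S(\Y,\cdot)$ on this orbit.

Suppose the three projectors have a common invariant subspace $E_1\ne0,E$. Then $a$ and $b$ both split into lists of lengths $\dim(\Sc\cap E_1)$ and $\dim(\Sc\cap E_1^\perp)$. Applying the induction hypothesis in $E_1$ and $E_1^\perp$ and joining the two permutations proves \eqref{eq:matching}. We may therefore assume that there is no such subspace.

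\emph{Case 1: $\mathfrak k_\Y+\mathfrak k_\Sc+\mathfrak k_\W=\mathfrak{so}(E)$.} This includes the base case $\dim E\le1$. By the submersion theorem, every orthogonal map $R$ near $I$ factors as $R_1R_2R_3$ with $R_1\in K_\Y$, $R_2\in K_\Sc$ and $R_3\in K_\W$. Hence
\[
 S(\Y,R\W)=S(\Y,R_2\W)\ge S(\Y,\W).
\]
A principal angle between $\Y$ and $\W$ in $(0,\pi/2)$ could be increased by a small rotation in its principal plane, leaving the others fixed and decreasing $S$. All these angles are therefore $0$ or $\pi/2$. With $\nu=\dim(\Y\cap\W)$, this gives
\[
 S(\Y,\W)=\nu\psi(0),\qquad P_\Y\preceq P_\W^\perp+P_{\Y\cap\W}.
\]
Compress the last inequality to $\Sc$, and order $a$ increasingly and $b$ decreasingly. The compression of $P_{\Y\cap\W}$ has rank at most $\nu$, so Weyl's inequality gives
\[
 \cos^2a_{i+\nu}\le\sin^2b_i,\qquad 1\le i\le m-\nu.
\]
Thus $a_{i+\nu}+b_i\ge\pi/2$, and these pairs contribute zero to the sum in \eqref{eq:matching}. Completing them to a permutation adds at most $\nu$ terms, each at most $\psi(0)$. This proves \eqref{eq:matching}.

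\emph{Case 2: the sum is a proper subspace of $\mathfrak{so}(E)$.} Then some nonzero skew map $\Omega$ anticommutes with $J_\Y$, $J_\Sc$ and $J_\W$. The symmetric map $\Omega^2$ commutes with all three, so it is scalar. After scaling, $\Omega^2=-I$. Thus $\Omega$ is orthogonal, and $E$ becomes a Hermitian space in which $\Omega$ is multiplication by $\ii$. Since $\Omega$ exchanges each of the three subspaces with its orthogonal complement, all three have dimension $m$ and $\dim_{\R}E=2m$. In particular, $a$ and $b$ are the principal angles of $\Y$ and $\W$ with $\Sc$.

The orthogonal maps $A=J_\Y J_\Sc$ and $B=J_\Sc J_\W$ commute with $\Omega$, so they are unitary, and $AB=J_\Y J_\W$. As a real map, $A$ has the $2m$ eigenvalues $e^{\pm2\ii a_j}$. This list is the spectrum of the complex-linear map $A$ together with its conjugate. The complex-linear map therefore has eigenvalues $e^{2\ii a_j'}$ with $|a_j'|=a_j$. The same holds for $B$ with $b$, and for $AB$ with $\theta(\Y,\W)$. By Lemma~\ref{lem:unitary}, for some $\eta$,
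\begin{align*}
 \sum_j\varphi\bigl(\theta_j(\Y,\W)\bigr)&\le\sum_j\tilde\varphi(a_j'+b_{\eta(j)}')\\
 &\le\sum_j\bar\varphi(a_j+b_{\eta(j)}).
\end{align*}
The last step uses $\tilde\varphi(s)\le\bar\varphi(|s|)$ and the monotonicity of $\bar\varphi$. Subtracting from $m\varphi(\pi/2)$ gives \eqref{eq:matching}.
\hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm:main}.}
Let $\varphi$ be admissible. The subspaces $\W(\beta)$ of \eqref{eq:planar} show that $F(\Y)$ is at least the right side of \eqref{eq:main}. For the reverse inequality, fix $\W\in\mathbb B_\Theta$. We claim that some $\beta\in\Theta_p$ satisfies
\begin{equation}\label{eq:claim}
 \sum_{i=1}^p\psi\bigl(\theta_i(\Y,\W)\bigr)\ge\sum_{i=1}^p\psi(\alpha_i+\beta_i).
\end{equation}

If $p=k$, apply Lemma~\ref{lem:matching} to $(\Y,\Wh,\W)$. Here $a$ is $\alpha$ followed by $d-k$ entries $\pi/2$, and $b$ is $\theta(\W,\Wh)$ followed by $d-r$ zeros. For a minimizing $\eta$, put $\beta_i=b_{\eta(i)}$, $i\le p$. Then \eqref{eq:claim} holds. Moreover $\beta\in\Theta_p$, because $(\beta,0)$ is obtained from $\theta(\W,\Wh)$ by permuting entries and replacing some by zero.

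If $p<k$, then $p=r=n-d$. Apply Lemma~\ref{lem:matching} to $(\Y^\perp,\Wh^\perp,\W^\perp)$, whose dimensions are $n-k\ge p$, $p$ and $p$. The sines of the $p$ principal angles between $\W^\perp$ and $\Y^\perp$ are $\sigma_i(P_\Y P_\W^\perp)$, so these angles are $\theta(\Y,\W)$. In the same way, $a=\alpha$ and $b=\theta(\W,\Wh)$. Thus \eqref{eq:claim} holds with $\beta$ a permutation of $b$.

By \eqref{eq:claim}, $f(\Y,\W)\le d-k+\sum_i\bar\varphi(\alpha_i+\beta_i)$. Replacing $\beta_i$ by $\min\{\beta_i,\pi/2-\alpha_i\}$ preserves this sum and membership in $\Theta_p$. This proves \eqref{eq:main} and the optimality of $\W(\beta^*)$.

For the converse, suppose that \eqref{eq:main} always holds for $n=4$ and $k=d=2$. Take
\begin{equation}\label{eq:range}
 0\le s_1<s_2\le c<\frac\pi2,\qquad s_1+\frac{c+s_2}2\le\frac\pi2,
\end{equation}
and put $\delta=(c-s_2)/2$. For $R\in\mathrm{SO}(2)$, define
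\begin{align*}
 A&=\operatorname{diag}(\delta+s_1+s_2,\ \delta),\\
 B&=R\operatorname{diag}(\delta+s_2-s_1,\ \delta)R^\top.
\end{align*}
Identify $\R^4$ with $\mathbb C^2$, and let $\Wh=\R^2$, $\Y=e^{\ii A}\R^2$ and $\W=e^{-\ii B}\R^2$. By \eqref{eq:range}, the eigenvalues of $A$ and $B$ lie in $[0,\pi/2]$, so they are the principal angles of $\Y$ and $\W$ with $\Wh$.

We have $J_\Y w=e^{2\ii A}\bar w$ and $J_\W w=e^{-2\ii B}\bar w$, whence $J_\Y J_\W=e^{2\ii A}e^{2\ii B}$. Since $\tr A+\tr B=2c$, this unitary matrix has eigenvalues $e^{2\ii(c\pm s)}$, where $s\in[0,\pi/2]$ depends continuously on $R$. The identity gives $s=s_2$ and a quarter turn gives $s=s_1$, so every $s\in[s_1,s_2]$ occurs. For such $s$ with $c+s\le\pi/2$, we have $\theta(\Y,\W)=(c+s,c-s)$.

Let $\Theta$ be the smallest monotone set containing $(\delta+s_2-s_1,\delta)$, and put $\bar\chi_c(s)=\bar\varphi(c+s)+\varphi(c-s)$. All the subspaces $\W$ above lie in $\mathbb B_\Theta$, so \eqref{eq:main} gives
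\begin{equation}\label{eq:quasi}
 \chi_c(s)\le\max\{\bar\chi_c(s_1),\bar\chi_c(s_2)\}
\end{equation}
for all $s\in[s_1,s_2]$ with $c+s\le\pi/2$.

If $c<\pi/4$, then \eqref{eq:range} allows all $0\le s_1<s_2\le c$, and \eqref{eq:quasi} is (A1). If $c>\pi/4$, put $s_*=\pi/2-c<\pi/4$ and fix $s_1\in[0,s_*)$. Condition \eqref{eq:range} holds for $s_2$ equal to or slightly above $s_*$. In the latter case $\bar\chi_c(s_2)<\chi_c(s_*)$, so \eqref{eq:quasi} at $s=s_*$ forces $\chi_c(s_*)\le\chi_c(s_1)$. Taking $s_2=s_*$ then gives $\chi_c(s)\le\chi_c(s_1)$ for $s\in[s_1,s_*]$. This is (A2) for $c>\pi/4$, and the case $c=\pi/4$ follows by continuity.
\hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{cor:outer}.}
By monotonicity of $\Theta$, \eqref{eq:main} can be written as $F(\Y)=d-k+\max_{\beta\in\Theta_p}\sum_i\bar\varphi(\alpha_i+\beta_i)$. The first assertion follows. In the remaining case, a vector $\beta$ that is optimal for $\alpha=0$ has an entry below $\pi/2$, which we may take to be $\beta_1$. If $\Y\not\subseteq\Wh$, then $\alpha_1>0$, and this $\beta$ gives a strictly larger value than at $\alpha=0$.
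\hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm:dual}.}
For $s\ge0$, let $V(s)=\max\{L(x):x\in X,\ H(x)\le s\}$. By Theorem~\ref{thm:main}, $V(s)$ is also the maximum of $f(\Y,\W)$ subject to $H(\W)\le s$. This gives the first equality in \eqref{eq:strong}. It also gives \eqref{eq:reduceddual}, since the suprema in \eqref{eq:dual} and \eqref{eq:reduceddual} both equal $\sup_{s\ge0}\{V(s)-\lambda s\}$. In particular, $g(\Y,\lambda)\ge V(\tau)$ for all $\lambda\ge0$.

The function $V$ is finite and nondecreasing. It is concave because $L$ is concave and $H$ is convex. It therefore has a supergradient $\lambda\ge0$ at $\tau>0$, and $g(\Y,\lambda)=V(\tau)$ for this $\lambda$. This proves \eqref{eq:strong}. Every optimal multiplier satisfies
\[
 \lambda\tau+L(0)\le g(\Y,\lambda)\le d-k+p=L(0)+\kappa,
\]
which is the stated bound.

Now assume the additional hypotheses. Extend $\ell_i$ by the value $1$ on $[\cos^2\alpha_i,1]$, so that $F(\Y)$ is the maximum of $L$ over $\{x\in[0,1]^p:H(x)\le\tau\}$. Every optimal $x$ has $H(x)=\tau$, since otherwise a coordinate with $\ell_i(x_i)<1$ could be increased. Every optimal $x$ also lies in $X$, since otherwise truncation would give an optimal point with $H<\tau$. As all $\alpha_i$ are positive, $L$ is strictly concave on $X$. The optimal point $x^*$ is therefore unique.

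Let $\W$ be an inner maximizer, and suppose first that $p=k$. Let $x$ be the diagonal and $x'$ the eigenvalue vector of $(u_i^\top P_\W^\perp u_j)_{i,j\le p}$. Schur's theorem, with the symmetry and convexity of $H$, gives $H(x)\le H(x')$. Cauchy's theorem gives $(x',0)\le\sin^2\theta(\W,\Wh)$. Hence
\begin{equation}\label{eq:chain}
 H(x)\le H(x')\le H(\W)\le\tau.
\end{equation}
Let $w_i\in\W$ be a unit vector closest to $u_i$, so that $\angle(u_i,w_i)=\beta_i:=\arcsin\sqrt{x_i}$. The spherical triangle inequality gives
\begin{equation}\label{eq:triangle}
 \angle(y_i,\W)\le\angle(y_i,w_i)\le\alpha_i+\beta_i,
\end{equation}
and therefore
\[
 F(\Y)=d-k+\sum_{i=1}^p\|P_\W^\perp y_i\|^2\le L(x).
\]
Thus $x=x^*\in X$, and equality holds throughout \eqref{eq:chain} and \eqref{eq:triangle}.

Strict monotonicity now gives $(x',0)=\sin^2\theta(\W,\Wh)$. Comparing traces shows that $P_\W^\perp u_j=0$ for $j>p$. Equality in \eqref{eq:triangle} reads
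\[
 \cos\alpha_i\cos\beta_i+\sin\alpha_i\,v_i^\top w_i=\cos(\alpha_i+\beta_i).
\]
Since $\alpha_i>0$, we get $v_i^\top w_i=-\sin\beta_i$, and so $w_i=\cos\beta_i\,u_i-\sin\beta_i\,v_i$. Hence $\W=\W(\beta)$, which is determined by $x^*$.

If $p<k$, then $p=r=n-d$. The vectors $y_i'=\cos\alpha_i\,v_i-\sin\alpha_i\,u_i$ are orthonormal in $\Y^\perp$, so
\[
 F(\Y)-(d-k)=p-\tr(P_\Y^\perp P_\W^\perp)\le\sum_{i=1}^p\|P_\W y_i'\|^2.
\]
The preceding argument applies with $(\W,u_i,v_i,y_i)$ replaced by $(\W^\perp,v_i,-u_i,y_i')$. It gives $\W^\perp=\W(\beta)^\perp$ with $\sin^2\beta=x^*$.
\hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm:chordal}.}
Let $\lambda>0$ and $B=\lambda P_{\Wh}-P_\Y$. As in~\cite{gerost}, the Lagrangian equals $d-\lambda(d-\rho^2)+\tr(BP_\W)$, so its maximizers are the leading $d$-dimensional eigenspaces of $B$. Put $\Sn_1=\Y\cap\Wh$ and $\Sn_0=(\Y+\Wh)^\perp$, of dimensions
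\[
 \nu_1=k-p+z,\qquad\nu_0=n-d-p+z.
\]
Then $\min\{\nu_0,\nu_1\}=z$, and $\nu_0=\nu_1$ exactly when $n=k+d$.

On the $i$th principal plane, $B$ has trace $\lambda-1$ and determinant $-\lambda\sin^2\alpha_i$, hence eigenvalues $(\lambda-1\pm\Delta_i)/2$. If $\alpha_i>0$, the larger exceeds $\max\{0,\lambda-1\}$ and the smaller is below $\min\{0,\lambda-1\}$. The orthogonal complement of these $p-z$ planes is the sum of $\Span\{u_{k+1},\dots,u_d\}$, $\Sn_1$ and $\Sn_0$, on which $B$ acts as $\lambda$, $\lambda-1$ and $0$.

A leading eigenspace is therefore spanned by the $p-z$ upper eigenvectors, by $u_{k+1},\dots,u_d$, and by a $\nu_1$-dimensional subspace $\Sz\subseteq\Sn_1\oplus\Sn_0$ that maximizes
\[
 \tr(BP_\Sz)=(\lambda-1)\bigl(\nu_1-e(\Sz)\bigr),\quad e(\Sz):=\tr(P_\Sz P_{\Sn_0}).
\]
The function $e$ has range $[0,z]$. Thus the condition on $\Sz$ is $e(\Sz)=0$ for $\lambda>1$ and $e(\Sz)=z$ for $\lambda<1$, while $\Sz$ is arbitrary for $\lambda=1$. In each case, the $d$ leading eigenvalues sum to
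\[
 \lambda(d-k)+(\lambda-1)(k-p)+\tfrac12\sum_{i=1}^p(\lambda-1+\Delta_i).
\]
This gives \eqref{eq:closed}, which extends to $\lambda=0$ by continuity.

We turn to the multiplier bound. Where $\Delta_i(\lambda)>0$, define
\[
 x_i(\lambda)=\frac{1-\Delta_i'(\lambda)}2=\frac12\Bigl(1-\frac{\lambda-\cos2\alpha_i}{\Delta_i(\lambda)}\Bigr).
\]
Then $\partial_\lambda g=\rho^2-\sum_ix_i(\lambda)$ for $\lambda\ne1$. Moreover,
\begin{align*}
 \Delta_i^2&=(\lambda-\cos2\alpha_i)^2+\sin^22\alpha_i\\
 &=(1-\lambda\cos2\alpha_i)^2+\lambda^2\sin^22\alpha_i.
\end{align*}
For $\lambda>1$, it follows that $0\le x_i<1/2$ and
\[
 4x_i(1-x_i)=\sin^22\alpha_i/\Delta_i^2\le\lambda^{-2},
\]
with equality if $\cos2\alpha_i=1/\lambda$. At an optimal $\lambda>1$ we have $\sum_ix_i=\rho^2$. Hence $\rho^2<p/2$ and some $x_i\ge\rho^2/p$, which gives $\lambda\le\Lambda$. For $\rho^2<p/2$ we have $\Lambda>1$, so this bound also covers optimal $\lambda\le1$. If all $\cos2\alpha_i=1/\Lambda$, then all $x_i(\Lambda)=\rho^2/p$, and $\Lambda$ is optimal by convexity of $g$.

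For uniqueness, suppose first that $\rho^2<\kappa$. Since $\partial_\lambda g=\rho^2-\kappa<0$ at $0$, we may fix an optimal $\lambda>0$. By strong duality, the inner maximizers are exactly the leading eigenspaces of $B$ at chordal distance $\rho$ from $\Wh$. For $\alpha_i>0$, differentiating the upper eigenvalue in $\lambda$ shows that its unit eigenvector $w$ satisfies $(w^\top u_i)^2=1-x_i(\lambda)$. The squared distance of a leading eigenspace from $\Wh$ is thus
\[
 D(\lambda)+e(\Sz),\qquad D(\lambda):=\sum_{i:\,\alpha_i>0}x_i(\lambda).
\]
An inner maximizer exists, so $\varepsilon:=\rho^2-D(\lambda)$ lies in $[0,z]$, with $\varepsilon=0$ if $\lambda>1$ and $\varepsilon=z$ if $\lambda<1$. The inner maximizers correspond bijectively to the solutions of $e(\Sz)=\varepsilon$. Each $\Delta_i$ is convex, so $D$ is nonincreasing, and $D(1)=\omega$. Therefore $\varepsilon$ is the point of $[0,z]$ nearest to $\rho^2-\omega$.

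If $\varepsilon=0$, the only solution is $\Sz=\Sn_1$. If $0<\varepsilon<z$, one solution has $z$ angles $\arcsin\sqrt{\varepsilon/z}$ with $\Sn_1$, and its reflection in $\Sn_1$ is a different solution. If $\varepsilon=z>0$, the solutions are the subspaces $\Sz$ that contain or are contained in $\Sn_0$, and there is exactly one if and only if $\nu_0=\nu_1$. This proves the criterion for $\rho^2<\kappa$.

Finally, let $\rho^2\ge\kappa$, and note that $\kappa=D(0)+z\ge\omega+z$. Let $\mathcal G$ be the set of unconstrained maximizers of $f(\Y,\cdot)$, namely those $\W$ that contain or are contained in $\Y^\perp$. It includes $\W(\beta)$ with $\beta_i=\pi/2-\alpha_i$, at squared distance $\kappa$ from $\Wh$. The inner maximizers are therefore the points of $\mathcal G$ in the ball. If $n=k+d$, then $\mathcal G=\{\Y^\perp\}$ and uniqueness holds. Otherwise $\mathcal G$ is a Grassmannian of positive dimension, so uniqueness fails for $\rho^2>\kappa$.

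It remains to treat $\rho^2=\kappa$ with $n\ne k+d$. If $n>k+d$, the compression of $P_{\Wh}$ to $\Y^\perp$ has the eigenvalues $\sin^2\alpha_i$, together with $d-k$ ones and $n-k-d$ zeros. Its $d$ leading eigenvalues sum to $d-\kappa$, so the inner maximizers are its leading $d$-dimensional eigenspaces. If $n<k+d$, the compression of $P_{\Wh}^\perp$ to $\Y$ has the eigenvalues $\sin^2\alpha_i$ and $k-p$ zeros. Its $p$ leading eigenvalues sum to $p-\kappa$, so the inner maximizers are the orthogonal complements of its leading $p$-dimensional eigenspaces. In both cases there is exactly one if and only if $z=0$.
\hfill$\square$

\end{document}
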